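# The Cost of Double Normalization in Keyword Spotting: relation to moving convex hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies keyword spotting under the *double normalization* score, which averages frame costs inside each phone and then averages over the phones. For a single average over the whole keyword, one Viterbi pass decides whether an utterance contains a match better than a threshold. For the double average, the best worst-case bound we know in earlier work is that of segmental dynamic programming. It takes $O(LND)$ operations for $L$ phones, $N$ frames and phone durations of at most $D$ frames ($2\le D\le N$), hence $O(LN^2)$ when durations are unrestricted.

We determine the order of this cost for one-state phones and exact unit-cost arithmetic on real numbers. a) A deterministic algorithm finds an optimal segmentation in $O(LN\log D)$ operations. b) If $L\ge3$ and $N\ge4L$, every algebraic computation tree needs $\Omega(LN\log D)$ operations in the worst case, even to compare the optimal score with a threshold. In this model, therefore, no bounded number of Viterbi passes is exact for unrestricted durations, however the fillers are re-estimated. For phones with any fixed number of states we obtain the upper bound $O(LN\log^2D)$.

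## 1 Introduction

A *keyword spotting (KWS)* system compares segments of different lengths, so its scores must be normalized. Silaghi [15] considers two normalizations. The first, the average observation probability (AOP), divides the cost of a path by its length. Its threshold decision takes a single Viterbi pass, in which the filler cost is set to the threshold. This is called Decision by Filler Re-estimation (DFR).

The second is the double normalization of [3, 18], which gives each phone the same weight whatever its duration. For this score, [15] sets up a 0-1 fractional program and observes that Viterbi decoding no longer solves the inner step. It proposes minimum cuts for that step and states a bound of $N-L$ iterations.

We ask what the second normalization really costs. Could a better choice of fillers give a one-pass decision for it too? If not, how far from one pass is the best algorithm?

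Normalized posterior scores for KWS are also studied in [16], and duration-normalized segment scores remain in use in forced alignment [17]. They can be optimized exactly by the dynamic programming (DP) of segment models [12, 14], which tries every duration for every phone at every frame. We know of no earlier exact method with a better worst-case bound for double normalization, and of no lower bound beyond the size of the input.

Under the conditions given in the abstract, the answer is a logarithmic factor, for segmentation and decision alike (Theorems 1 and 2). The algorithm reads an average as a slope between prefix sums, as is standard for maximum-density segments [6, 9]. The obstacle is that the score of the preceding phones is added to this slope. We absorb it by letting each prefix-sum point *move* vertically, at a speed equal to that score.

Points that move in this way describe a convex hull in three dimensions, as in [4]. Standard structures [2, 7] would then answer the required queries with a squared logarithm. To remove one logarithm we pass samples of older points to newer groups, as in fractional cascading [5]. The closest technique is that of Iacono and Nekrich [10], who obtain $O(\log n)$ queries and $O(\log^{1+\varepsilon}n)$ amortized insertions for planar nearest neighbors. We borrow their idea that a level need not be searched exactly if it can be shown not to contain the answer. Our points and queries arrive in sorted order, and we use this to spend constant amortized time per level.

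## 2 Measures and Notations

Let $X=\{x_1,\dots,x_N\}$ be an utterance, and let the keyword consist of the phones $q_1,\dots,q_L$, with $L\le N$. Until Section 6 each phone has one state, as in the definition of double normalization in [15]. The input is the table of finite real costs $c_j(n)=-\log P(q_j|x_n)$. We write $C_j(n)=c_j(1)+\dots+c_j(n)$ and $C_j(0)=0$.

### 2.1 Double Normalization

Fix a duration limit $D$ with $2\le D\le N$. A *segmentation* is a sequence of integers $0\le e_0<e_1<\dots<e_L\le N$ with $e_j-e_{j-1}\le D$. Phone $j$ occupies the frames $e_{j-1}+1,\dots,e_j$. The matching score is

$$
DN(c)=\min_{e_0,\dots,e_L}\ \frac1L\sum_{j=1}^{L}\frac{C_j(e_j)-C_j(e_{j-1})}{e_j-e_{j-1}}. \tag{1}
$$

The case $D=N$ is the score in Equation (7) of [15]. The *segmentation problem* asks for a minimizer. The *decision problem* asks whether $DN(c)<T$ for a threshold $T$.

### 2.2 Counting Operations

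An addition, subtraction, multiplication, division or comparison of reals costs one unit, as does an ordinary operation on indices and pointers. Reals are never rounded to integers. For fixed $L,N,D$, a deterministic algorithm of this kind unrolls into an algebraic computation tree [1]. Viterbi decoding, DFR and all the algorithms below belong to this model.

## 3 Background

We recall the direct method for computing (1), and three published results used in the proofs.

### 3.1 Segmental Dynamic Programming

Let $F_j(e)$ be the least sum of the first $j$ averages when phone $j$ ends at frame $e$. Then $F_0(e)=0$ and

$$
F_j(e)=\min_{\max(0,e-D)\le b<e}\left\{F_{j-1}(b)+\frac{C_j(e)-C_j(b)}{e-b}\right\}, \tag{2}
$$

where an empty minimum is $\infty$. We have $DN(c)=\frac1L\min_eF_L(e)$. Direct evaluation takes $O(LND)$ operations.

### 3.2 Convex Hulls and Computation Trees

Hulls in $\mathbb R^3$ are stored with their vertices, edges, facets and incidences. In Facts A and B, no four points are coplanar.

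**Fact A** (Preparata and Hong [13]). Given the hulls of two point sets separated by a plane, the hull of their union can be computed in linear time.

**Fact B** (Dobkin and Kirkpatrick [7, 11]). In a polytope with $n>100$ vertices, one can find in $O(n)$ time at least $n/24$ pairwise non-adjacent vertices of degree at most 11. After any subset of them is deleted, the hull of the remaining vertices can be computed in $O(n)$ time.

**Fact C** (Ben-Or [1]). If an algebraic computation tree of depth $h$ decides membership in $Y\subseteq\mathbb R^\nu$, then $Y$ has at most $2^h3^{\nu+h}$ connected components.

## 4 Segmentation by Tangent Cascading

The method of this section, *Segmentation by Tangent Cascading (STC)*, computes the same table as (2) without trying every duration.

A *site* is a moving point $p(t)=(x_p,\ a_p+v_pt)$ with a fixed abscissa. All lines are non-vertical and are identified with affine functions. "Above" always means strictly above. A line *clears* a set of sites at time $t$ if none of them is above it at that time.

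For a fixed phone $j$ and each $b$ with $F_{j-1}(b)<\infty$, define the site $p_b$. For each $e$, define the point $z_e$:

$$
p_b(t)=\bigl(b,\ C_j(b)-F_{j-1}(b)\,(t-b)\bigr),\qquad z_e=\bigl(e,\ C_j(e)\bigr). \tag{3}
$$

**Lemma 1 (tangent)** *For $b<e$, the term of $b$ in (2) is the slope of the line through $p_b(e)$ and $z_e$. In any set of such indices, $b$ has the least term if and only if this line clears their sites at time $e$.*

A *sweep* is a sequence of insertions and queries of the following kind.

- Sites are inserted in order of strictly increasing abscissa. A bound $K$ on their number is known in advance.
- Queries $(t,z)$ come after the first insertion and have nondecreasing times $t$. The point $z$ is strictly to the right of all inserted sites, or strictly to the left of them all.
- The answer to a query is an inserted site $p$ such that the line through $z$ and $p(t)$ clears all inserted sites at time $t$. We call this line the *tangent*.

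STC cuts $\{0,\dots,N-1\}$ into blocks of $D$ consecutive indices, the last possibly shorter, and sweeps each block in both directions (Algorithm 1). The backward direction becomes a sweep after the signs of abscissae and times are reversed.

```
function STC(c, D)
    foreach e from 0 to N do F[0,e] = 0;
    foreach j from 1 to L do
        foreach e from 0 to N do F[j,e] = ∞;
        foreach block J do
            start a forward sweep;
            foreach b in J, increasing, do Insert(b); Relax(b+1);
            start a backward sweep;
            foreach b in J, decreasing, do Insert(b); Relax(b+D);
    return min_e F[L,e]/L and the segmentation given by back-pointers;
```

Algorithm 1: Segmentation by Tangent Cascading. Insert($b$) adds $p_b$ if $F_{j-1}(b)$ is finite. Relax($e$) does nothing if $e>N$ or the sweep has no site. Otherwise it asks the query $(e,z_e)$, and records the term and index of the answer if they improve $F_j(e)$.

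### 4.1 Relation with Convex Hulls in Three Dimensions

Identify a site with the point $(x_p,v_p,a_p)\in\mathbb R^3$. At time $t$ it is above the line $y=\sigma x+\tau$ exactly when this point is above the plane $a=\sigma x-tv+\tau$. Hence a line clears a set if and only if it clears the vertices of the three-dimensional hull of that set.

We assume that no four sites are coplanar in $\mathbb R^3$. The proof of Lemma 5 removes this assumption. Sets of at most three sites are handled directly.

**Lemma 2 (thinning)** *Let $S$ be the vertex set of a given hull, with $|S|>100$. In $O(|S|)$ operations one can construct a nonempty $R\subset S$ with $|R|\le\frac{47}{48}|S|$, its hull, and a table with the following property. If a line $m$ clears $R$ at time $t$ and passes through a site $r\in R$, then at most one site of $S$ is above $m$. Given $(t,m,r)$, the table finds that site or reports that there is none. Requests with nondecreasing $t$ cost $O(1)$ each, plus $O(|S|)$ in total.*

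Let $P$ and $B$ be nonempty sets of sites, with $P$ entirely to the left of $B$. Their *bridge* at time $t$ is the unique line that clears both sets and passes through a site of each.

**Lemma 3 (bridge)** *Given the hulls of $P$ and $B$, one can construct in $O(|P|+|B|)$ operations the hull of $P\cup B$ and a table that returns the bridge at time $t$, together with a site of each set on it. Requests with nondecreasing $t$ cost $O(1)$ each, plus $O(|P|+|B|)$ in total.*

### 4.2 The Cascade

Take a complete binary tree whose leaves are the slots $1,\dots,2^h$, where $K<2^h\le2K$. The $i$-th inserted site goes in slot $i$. A node $I$ is an interval of slots, and it is *active* while it contains the first empty slot. The sites in slots before $I$ are the *old* sites of $I$. The sites already inserted in $I$ form the set $W_I$. When a node becomes full, we compute the hull of its sites from those of its children by Fact A.

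Each active node $I$ holds a sample $P_I$ of its old sites, with $P_{\rm root}=\emptyset$. When a child $I'$ of $I$ becomes active, its sample is built in two steps.

1. If $I'$ is the left child, let $Q_{I'}=P_I$. If it is the right child, let $B$ be the set of sites of the left child, and let $Q_{I'}$ be the vertex set of the hull of $P_I\cup B$. In the latter case, if $P_I\ne\emptyset$, also build the bridge table of $P_I$ and $B$.
2. Starting from $Q_{I'}$, apply Lemma 2 until at most $\max(|I'|,100)$ sites remain. These form $P_{I'}$. Keep the intermediate sets and their tables.

Since $|Q_{I'}|\le3\max(|I'|,100)$, Step 2 has at most 53 rounds. Each copy of a site points to its copy in the set it came from. Note that $P_I$ is empty only if $I$ has no old site.

A query climbs from the active leaf and undoes the thinnings (Algorithm 2). It carries two lines. The line $\ell$ is the tangent found so far. It may touch a recent site, and then it gives no position from which to search among the older ones. The auxiliary line $m$ supplies that position: it touches the current sample and stays under $\ell$ across the old sites.

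```
function Tangent(t, z)          // all sites are taken at time t
    I = the active leaf;
    ℓ = m = tangent from z to P_I, found by inspection;
    p = r = a site of P_I on this line;
    while true do
        foreach thinning step S ⊃ R of node I, last one first, do
            u = the site of S above m, if any;          // Lemma 2
            if u exists then
2.1             if u is above ℓ then ℓ = m = line through z and u; p = u;
2.2             else m = the line (1−θ)m + θℓ through u, 0 < θ ≤ 1;
                r = u;
        I = parent(I);
        if P_I is empty then return p;
2.3     if r is not in P_I then                         // Lemma 3
            m = bridge of P_I and the sites of the left child of I;
            r = a site of P_I on this bridge;
```

Algorithm 2: Answering a query.

**Lemma 4 (invariant)** *Let $I$ be the current node of Algorithm 2, and let $S$ be the current set on the way from $P_I$ back to $Q_I$. Then:*

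*(i) $\ell$ passes through $z$ and the inserted site $p$, and clears $S\cup W_I$;*

*(ii) $m$ passes through $r\in S$, clears $S$, and satisfies $m\le\ell$ at the abscissa of every old site of $I$.*

*The returned site is a correct answer to the query.*

**Lemma 5 (cost of a sweep)** *A sweep with at most $K$ insertions and $K'$ queries can be processed on-line in $O((K+K')\log 2K)$ operations. No general position assumption is needed.*

The five lemmas are proved in the Appendix.

**Theorem 1** *For one-state phones and arbitrary real costs, STC computes $DN(c)$ and an optimal segmentation in $O(LN\log D)$ operations in the worst case.*

**Proof.** The indices $b$ allowed for $e$ in (2) form an interval of at most $D$ integers ending at $e-1$. This interval is a prefix of one block, possibly preceded by a suffix of the previous block. The forward query for $e$ sees exactly the sites of the prefix. If the suffix is nonempty, it starts at $e-D$, and the backward query for $e$ sees exactly its sites. No query sees an index that is not allowed. By Lemmas 1 and 5, STC therefore computes (2). Each phone needs $2\lceil N/D\rceil$ sweeps, each of cost $O(D\log D)$. □

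The fractional program in [15] also includes self-loop costs in each average. If a loop on phone $j$ costs $s_j$, add $s_j$ to every $c_j(n)$ and then lower each $z_e$ by $s_j$. Lemma 1 and Theorem 1 hold for this variant with the same proofs.

## 5 Decision Is as Hard as Segmentation

For AOP, knowing the threshold removes the division: subtracting $T$ from every frame cost leaves a shortest path problem. We now show that for double normalization the threshold saves at most a constant factor.

**Theorem 2** *There is an absolute constant $\gamma>0$ with the following property. Let $L\ge3$, $N\ge4L$, $2\le D\le N$ and $T>0$. Every algebraic computation tree that decides whether $DN(c)<T$ for all nonnegative cost tables has depth at least $\gamma LN\log D$.*

The construction makes the keyword test $\Omega(LN)$ independent numbers at once, asking whether any of them is close to an odd integer. We first allow negative costs and use the threshold 0.

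Assume $D\ge16$, and put

$$
d=\lfloor D/16\rfloor,\qquad G=\lfloor (L+1)/4\rfloor,\qquad H=3LN^3 .
$$

Let $A$ be the set of multiples of 4 in $[4G,\ N-L-2d]$. For $1\le i\le G$ and each even frame $b$, define parameters as follows.

- If $b\in A$, then $\alpha_{i,b}$ is a variable in $[b,b+2d]$, and $\rho_b=1/4$.
- If $b\notin A$, then $\alpha_{i,b}=b+1$ and $\rho_b=0$.

Phones $4i-3$, $4i-2$ and $4i-1$ form *group $i$*. The table gives their costs. The middle phone is specified by its prefix sums.

| Phone | Even frame $n$ | Odd frame $n$ |
|---|---|---|
| opener, $c_{4i-3}(n)$ | $-2\alpha_{i,n}$ | $H$ |
| body, $C_{4i-2}(n)$ | $n^2-(\alpha_{i,n}-n)^2+\rho_n$ | $n^2$ |
| closer, $c_{4i-1}(n)$ | $0$ | $H$ |

Every other phone is a *spacer*, with cost 0 on all frames.

**Lemma 6 (encoding)** *All these costs are at least $-3N^2$. Moreover, $DN(c)\ge0$ if and only if every variable $\alpha_{i,b}$, $b\in A$, is at distance at least $1/2$ from every odd integer.*

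The proof is in the Appendix.

**Proof of Theorem 2.** Let $h$ be the depth of the tree, and suppose first that $D\ge48$. We have $G\ge L/6$ and

$$
|A|\ge\frac{N-L-2d-4G}{4}\ge\frac{3N/8-1}{4}\ge\frac N{16}.
$$

So the number $\nu=G|A|$ of variables lies between $LN/96$ and $LN$.

Let $Y\subset\mathbb R^\nu$ consist of the assignments that lie in the prescribed intervals and satisfy the distance condition of Lemma 6. Each coordinate ranges over $d+1$ disjoint closed intervals. Thus $Y$ has $(d+1)^\nu\ge(D/16)^\nu$ components.

To decide membership in $Y$, check the intervals, build the table, and replace each cost $c$ by $T(c+3N^2)/(3N^2)$. This takes at most $\kappa LN$ operations for an absolute constant $\kappa$. The new costs are nonnegative, and the threshold 0 has become $T$. Now run the given tree. Fact C yields

$$
h+\kappa LN\ \ge\ \frac{LN}{96}\cdot\frac{\log(D/48)}{\log 6}.
$$

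This proves the theorem for all $D$ above an absolute constant $D_0$.

For $D\le D_0$ it suffices to prove $h=\Omega(LN)$. The table with all entries equal to $T$ has $DN(c)=T$. Each entry $c_j(n)$ with $j\le n\le N-L+j$ is used by a segmentation with one frame per phone, so lowering it to 0 changes the answer. On this table the tree must therefore read all these $L(N-L+1)\ge3LN/4$ entries, and one operation reads at most two. □

**Corollary 2.1** *Under the hypotheses of Theorem 2 and in the model of Section 2.2, an exact deterministic method whose work consists of cycles of $O(LN)$ operations needs $\Omega(\log D)$ cycles on some input. With unrestricted durations it needs $\Omega(\log N)$ cycles.*

Such a cycle may contain a Viterbi pass over the left-to-right keyword model. It may also re-estimate a separate filler or offset for every phone and frame, by any rule of total cost $O(LN)$. In this sense DFR has no analogue for double normalization.

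The hypothesis $L\ge3$ cannot be dropped. For $L=1$ the optimum is the cheapest frame. For $L=2$ and $D=N$, the value $F_1(e)$ is the slope of the last edge of the upper hull of the points $(b,C_1(b))$, $b\le e$. One stack scan gives all these slopes in $O(N)$ operations. A reversed scan gives the best average of the second phone starting at each frame, so the whole problem takes $O(N)$ operations.

## 6 Richer Keyword Models

### 6.1 Pronunciation Graphs

Let the keyword be a directed graph on $L$ one-state phones, with $E$ arcs and with given initial and final nodes. Cycles are allowed. A match may follow any walk from an initial node to a final node, spending between 1 and $D$ frames on each visit. Its score is the mean of the averages of its visits. The outer denominator now also depends on the match.

**Theorem 3** *For such a graph, the existence of a match with score below $T$ can be decided in $O(N(E+L\log D))$ operations.*

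**Proof.** As in DFR, subtract $T$ from every cost. A match has score below $T$ exactly when the sum of its new averages is negative.

In (2) and (3), replace $F_{j-1}(b)$ by the minimum of $F_i(b)$ over the arcs $i\to j$, including the value 0 if $j$ is initial. Run the sweeps of all phones together, in increasing order of $b$. A forward sweep needs the site $p_b$ only just before its query for $b+1$. The backward sweep of a block $J$ is run as soon as the sites of $J$ are known, and it affects only indices $e>\max J$. So each value is complete before it is used. Finally, test whether $F_j(e)<0$ for some final node $j$ and some $e$.

The sweeps cost $O(LN\log D)$, and the minima over arcs cost $O(NE)$. □

### 6.2 Several States per Phone

Return to a chain of $L$ phones, and let each phone be an HMM with at most $k$ states and arbitrary transitions. Let $w_j(b,e)$ be the least cost, including transitions, of a path through phone $j$ that emits the frames $b+1,\dots,e$. Use $w_j(b,e)$ in place of $C_j(e)-C_j(b)$ in (1) and (2).

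**Theorem 4** *For phones with at most $k$ states, an optimal segmentation, if one of finite cost exists, can be computed in $O\bigl(LNk(k^2+\log D)\log D\bigr)$ operations. For fixed $k$ this is $O(LN\log^2D)$.*

**Proof.** Cut $\{0,\dots,N\}$ into blocks of $D$ indices, and halve each block recursively. Consider all pairs $(J,J')$ that are consecutive blocks, or the two halves of one interval. Their total length is $O(N\log D)$. Every $(b,e)$ with $0<e-b\le D$ belongs to some $J\times J'$.

Fix a phone $j$ and such a pair, and let $\mu=\min J'$. For $b\in J$ and $e\in J'$, a path emitting the frames $b+1,\dots,e$ is in some state $s$ at frame $\mu$. Hence

$$
w_j(b,e)=\min_s\,\{f_s(b)+g_s(e)\}.
$$

Here $f_s(b)$ is the least cost of entering the phone at frame $b+1$ and being in $s$ at frame $\mu$, including that frame. The value $g_s(e)$ is the least cost of continuing from there and leaving the phone after frame $e$. One backward and one forward Viterbi pass give all these values in $O(k^2(|J|+|J'|))$ operations.

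For each $s$, apply Lemma 1 with $-f_s(b)$ in place of $C_j(b)$ and $g_s(e)$ in place of $C_j(e)$, omitting infinite values. Take $e\in J'$ in decreasing order. Before the query for $e$, insert in decreasing order the remaining $b\in J$ with $b\ge e-D$. This is a backward sweep, so it costs $O((|J|+|J'|)\log D)$. Summing over states, pairs and phones gives the bound. □

## 7 Comparison of Costs

| Problem | Earlier bound | This paper |
|---|---|---|
| Segmentation, one-state phones, no duration limit | $O(LN^2)$ | $O(LN\log N)$ |
| Segmentation, one-state phones, limit $D$ | $O(LND)$ | $O(LN\log D)$ |
| Decision, lower bound ($L\ge3$, $N\ge4L$) | $\Omega(LN)$ | $\Omega(LN\log D)$ |
| Decision, pronunciation graph | $O(N(E+LD))$ | $O(N(E+L\log D))$ |
| Segmentation, fixed number of states per phone | $O(LND)$ | $O(LN\log^2D)$ |

The earlier upper bounds are those of segmental DP. All entries count operations in the model of Section 2.2, and we report no experiments. The constants of the cascade are large, so we expect direct DP to remain faster when $D$ is a few tens of frames. The lower bound concerns exact answers on real inputs. It does not cover approximate answers, or algorithms that use rounding or the bits of quantized costs.

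## 8 Conclusions

For keywords of $L\ge3$ one-state phones and utterances of $N\ge4L$ frames, exact spotting under double normalization has algebraic complexity $\Theta(LN\log D)$. This holds for both segmentation and decision. The upper bound replaces the factor $D$ of segmental DP by $\log D$. The lower bound separates double normalization from AOP, whose decision takes one Viterbi pass. For phones with a fixed number $k>1$ of states, we do not know whether the second logarithm in Theorem 4 can be removed.

## A Appendix

**Lemma 1 (tangent).**

**Proof.** The slope is

$$
\frac{C_j(e)-C_j(b)+F_{j-1}(b)(e-b)}{e-b},
$$

which is the term of $b$ in (2). A point to the left of $z_e$ is on or under the line of slope $\sigma$ through $z_e$ exactly when its own slope to $z_e$ is at least $\sigma$. This gives the second claim. □

**Life spans.** The next two proofs use the following notion. For two sites $r,r'$ of a set $R$, their *life span* is the set of times at which the line through them clears $R$.

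Abscissae are fixed, so the height of any third site over this line is an affine function of time. The life span is therefore a closed interval, possibly empty or unbounded. If it is nonempty, then $r$ and $r'$ lie on a supporting plane of the hull. All facets are triangles, so $rr'$ is then an edge. A plane through an edge has the hull on or under it exactly when this holds for the two incident facets. Thus the life span of an edge is computed in $O(1)$ operations.

Fix a vertex $r$. The pairs $(t,\sigma)$ for which the line of slope $\sigma$ through $r(t)$ clears $R$ form a convex polygon, possibly empty or unbounded. This polygon is a plane section of the normal cone at $r$, so its sides correspond to hull edges at $r$, in their cyclic order. Sites to the left of $r$ bound $\sigma$ from above, and sites to the right bound it from below. The projection of a side on the $t$-axis is the life span of its edge.

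One turn around $r$ therefore lists its left edges in order of their life spans, and likewise its right edges. Doing this for all vertices takes $O(|R|)$ operations.

**Lemma 2 (thinning).**

**Proof.** Take the set given by Fact B, and remove from it the leftmost and rightmost sites of $S$. The remaining set $U$ has at least $|S|/24-2\ge|S|/48$ elements. Put $R=S\setminus U$, and compute its hull and the edge lists just described.

*At most one site is above $m$.* The vertices of a polytope that are above a plane induce a connected subgraph, since from each of them an ascending path of edges leads to the top face. If $m$ clears $R$, the vertices above the corresponding plane belong to $U$. The set $U$ contains no edge, so there is at most one such vertex $u$.

If $u$ exists, every site of $R$ on $m$ is adjacent to $u$ in the hull of $S$. Indeed, such a site is not highest over the plane, so it has a strictly higher neighbor, and that neighbor can only be $u$.

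*The table.* Say that $u\in U$ *covers* an edge of the hull of $R$ if $u$ is above the line of that edge at some time in its life span. For a given $u$, these times form an initial or a final part of the life span. For different $u$ they are disjoint, by the first step. So each edge has at most two covers.

Both ends of an edge covered by $u$ are among the at most 11 neighbors of $u$. For each $u$, list the pairs of its neighbors. Match these pairs with the edges of the hull of $R$ by bucket sorting on site indices in $\{1,\dots,|S|\}$, and test each match in constant time. This finds all covers in $O(|S|)$ operations.

*A request $(t,m,r)$.* Advance one cursor in the list of left edges of $r$, and one in its list of right edges, until they reach edges whose life spans contain $t$. The site $r$ lies on a clearing line at time $t$. So the left edge exists unless $r$ is leftmost in $R$, and the right edge exists unless $r$ is rightmost. Test the at most four covers of these edges against $m$.

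To see that this suffices, suppose that $u$ is above $m$ and $x_u<x_r$. The leftmost site of $S$ is in $R$, so $r$ is not leftmost in $R$. The line of its current left edge has the greatest slope among the clearing lines through $r$. It is therefore on or under $m$ to the left of $r$. Hence $u$ is above this line, and covers the edge. The case $x_u>x_r$ is symmetric.

Cursors never move backward, so their total movement is $O(|S|)$. □

**Lemma 3 (bridge).**

**Proof.** A plane $x=\text{const}$ separates the two sets, so Fact A gives the hull of $P\cup B$. A bridge exists at every time. Hence the life spans of the edges joining $P$ to $B$ cover the time axis. Find by a scan the edge whose life span is unbounded below.

Suppose the life span of the current edge ends at a finite time $t$. A third site then lies on the bridge. The three sites form a facet, and no fourth site lies on the bridge. The edge that gives the bridge just after $t$ has a closed life span, so both its ends lie on the bridge at time $t$. It is therefore the other edge of this facet that joins $P$ to $B$.

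Thus the bridges are listed in time order at constant cost each. One advancing cursor answers the requests. □

**Lemma 4 (invariant).**

**Proof.** At the active leaf, $W_I$ is empty and $m=\ell$ is the tangent to $P_I$. So (i) and (ii) hold.

*Undoing a thinning.* Assume the invariant for $R$, and let $S$ be the set from which $R$ was obtained. All sites of $S$ are old. By (ii), a site of $S$ that is not above $m$ is not above $\ell$. If no site is above $m$, the invariant therefore holds for $S$. Otherwise Lemma 2 gives a unique site $u$ above $m$, and there are two cases.

- Suppose $u$ is above $\ell$ (Line 2.1). The new $\ell$ agrees with the previous one at $z$ and is higher at $x_u$. All inserted sites are on the same side of $z$, so the new line is higher at all their abscissae. It therefore clears $(S\setminus\{u\})\cup W_I$, and it passes through $u$. With $m=\ell$ and $p=r=u$, both properties hold.
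- Suppose $u$ is not above $\ell$ (Line 2.2). Then (i) holds for $S$. The height of $u$ lies in $(m(x_u),\ell(x_u)]$, so $\theta$ exists. At every old abscissa the new $m$ lies between the previous $m$ and $\ell$. It therefore clears $S\setminus\{u\}$, and it passes through $u$. This gives (ii).

*Moving from $I'$ to its parent $I$.* Assume the invariant for $I'$ and $Q_{I'}$. If $I'$ is the left child, then $Q_{I'}=P_I$, $W_{I'}=W_I$, and the two nodes have the same old sites. Nothing changes.

Suppose $I'$ is the right child, and let $B$ be the set of sites of its sibling. Both lines clear $Q_{I'}$, so they clear $P_I\cup B$. Since $W_I=B\cup W_{I'}$, property (i) holds for $I$ and $P_I$.

If $P_I$ is empty, then $I$ has no old site, and $W_I$ contains every inserted site. By (i), the returned site is correct. This happens at the root at the latest.

If $r\in P_I$, property (ii) is inherited, because every old site of $I$ is an old site of $I'$.

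It remains to treat $r\in B$ with $P_I\neq\emptyset$ (Line 2.3). Let $\beta$ be the bridge, passing through $r'\in P_I$ and $w\in B$. The line $m$ clears $r'$ and $w$, and $\beta$ clears $r$. Hence

$$
(m-\beta)(x_{r'})\ge0,\qquad (m-\beta)(x_w)\ge0,\qquad (m-\beta)(x_r)\le0 .
$$

Since $x_{r'}<x_r$, the first and third inequalities show that the affine function $m-\beta$ is nonincreasing. By the second, it is nonnegative for all $x\le x_w$. So $\beta\le m\le\ell$ at every old abscissa of $I$, and (ii) holds with $\beta$ and $r'$. □

**Lemma 5 (cost of a sweep).**

**Proof.** A node $I$ becomes active at most once and full at most once. Its hull, its bridge table and its at most 53 thinnings cost $O(|I|)$ operations. The same bound covers all movements of their cursors, because query times never decrease. The sum over the tree is $O(K\log2K)$. Apart from cursor movements, a query spends $O(1)$ operations at each of $O(\log2K)$ nodes. No step uses a future site or query. Correctness follows from Lemma 4.

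To remove the general position assumption, perturb the numbers $a_p$ and $v_p$ symbolically by independent infinitesimals, as in [8]. The abscissae are distinct, so the coplanarity determinant of any four sites is a nonzero polynomial in the perturbations.

Every line used by Algorithm 2 is determined by the query and a bounded number of sites. This is clear for $\ell$ and for bridges. Line 2.2 is never executed when $m=\ell$, and every change of $\ell$ resets $m$ to $\ell$. So after Line 2.2, $m$ is the unique convex combination of the last bridge and $\ell$ that passes through $u$, and we store it in that form.

Each test is consequently the sign of a polynomial of bounded degree in a bounded number of inputs. Its perturbed sign is found in $O(1)$ operations. Letting the perturbations tend to zero shows that the returned site is also a correct answer for the original sites. □

**Lemma 6 (encoding).**

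**Proof.** Opener costs are at least $-2N-2$. The prefix sums of a body have absolute value at most $N^2+1$, so its costs are at least $-2N^2-2$. All costs are thus at least $-3N^2$.

Consider any segmentation. If some opener or closer contains an odd frame, its average is at least $H/N-3N^2$. The sum of all $L$ averages is then at least $H/N-3LN^2=0$.

Otherwise every opener and every closer is a single even frame. Suppose the opener of group $i$ is frame $b$ and its closer is frame $e+1$. Then $e>b$ is odd, and the body occupies the frames $b+1,\dots,e$. With $\alpha=\alpha_{i,b}$, the three averages of the group add up to

$$
-2\alpha+\frac{e^2-b^2+(\alpha-b)^2-\rho_b}{e-b}=\frac{(e-\alpha)^2-\rho_b}{e-b}. \tag{4}
$$

If the distance condition holds, (4) is always nonnegative. Spacers contribute 0, so $DN(c)\ge0$.

Conversely, suppose $|\alpha_{i,b}-e|<1/2$ for some $i$, some $b\in A$ and some odd $e$. Then $b<e<b+2d$. Place group $i$ with its opener at $b$ and its closer at $e+1$. By (4), its contribution is negative.

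Place every other group on three consecutive frames, starting at a frame congruent to 2 modulo 4. Such a frame is not in $A$, so by (4) the group contributes 0. The positions are as follows.

- Groups $i-1,i-2,\dots,1$ start at the frames $b-6,\ b-10,\ \dots,\ b-4i+2$. The last of these is at least 2, because $b\ge4G$.
- Groups $i+1,i+2,\dots$ start at the frames $e',\ e'+4,\ \dots$, where $e'$ is the one of $e+3$ and $e+5$ that is congruent to 2 modulo 4.

The spacers between groups fill gaps of one or three frames. Spacers after the last group take one frame each. At most $L-3$ phones follow group $i$. They take one frame each, except for at most one that takes three. The last frame used is therefore at most $e+L\le N$. Every duration is at most $\max(3,2d)\le D$. This is a valid segmentation with a negative score, so $DN(c)<0$. □

## References

[1] M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, pages 80–86, 1983.

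[2] J.L. Bentley and J.B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358, 1980.

[3] G. Bernardis and H. Bourlard. Improving posterior based confidence measures in hybrid HMM/ANN speech recognition systems. In *ICSLP*, 1998.

[4] T.M. Chan. A minimalist's implementation of the 3-d divide-and-conquer convex hull algorithm. Manuscript, 2003.

[5] B. Chazelle and L.J. Guibas. Fractional cascading: I. A data structuring technique. *Algorithmica*, 1:133–162, 1986.

[6] K.-M. Chung and H.-I. Lu. An optimal algorithm for the maximum-density segment problem. *SIAM Journal on Computing*, 34:373–387, 2004.

[7] D.P. Dobkin and D.G. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. In *ICALP*, pages 400–413, 1990.

[8] H. Edelsbrunner and E.P. Mücke. Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. *ACM Transactions on Graphics*, 9:66–104, 1990.

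[9] M.H. Goldwasser, M.-Y. Kao, and H.-I. Lu. Linear-time algorithms for computing maximum-density sequence segments with bioinformatics applications. *Journal of Computer and System Sciences*, 70:128–144, 2005.

[10] J. Iacono and Y. Nekrich. Incremental planar nearest neighbor queries with optimal query time. arXiv:2504.07366, 2025.

[11] D.G. Kirkpatrick. Optimal search in planar subdivisions. *SIAM Journal on Computing*, 12:28–35, 1983.

[12] M. Ostendorf, V.V. Digalakis, and O.A. Kimball. From HMM's to segment models: a unified view of stochastic modeling for speech recognition. *IEEE Transactions on Speech and Audio Processing*, 4:360–378, 1996.

[13] F.P. Preparata and S.J. Hong. Convex hulls of finite sets of points in two and three dimensions. *Communications of the ACM*, 20:87–93, 1977.

[14] S. Sarawagi and W.W. Cohen. Semi-Markov conditional random fields for information extraction. In *NIPS*, 2004.

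[15] M.C. Silaghi. Iterative segmentation in keyword spotting: relation to fractional programming. Technical Report CS-2005-13, Florida Institute of Technology, 2005.

[16] R.V. Vargiya. *Keyword Spotting Using Normalization of Posterior Probability Confidence Measures.* Master's thesis, Technical Report CS-2005-09, Florida Institute of Technology, 2005.

[17] R. Weber, M. Zehavi, R. Rousso, and J. Keshet. Multilingual word-level forced alignment with self-supervised representations and learned dynamic programming. arXiv:2606.10675, 2026.

[18] G. Williams and S. Renals. Confidence measures for hybrid HMM/ANN speech recognition. In *Eurospeech*, pages 1955–1958, 1997.
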